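\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cO}{\mathcal O}
\newcommand{\EE}{\mathbb E}

\begin{document}

\title{THE SECOND-ORDER MINIMAX RISK FOR DENSITY ESTIMATORS IN SOBOLEV CLASSES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Pinsker's constant gives the leading term of the $L_2$-minimax risk in a
Sobolev class of densities on the real line. We determine the exact order of
the next term, for every smoothness index $\beta>0$. The minimax risk lies
below Pinsker's bound by a fraction of order $n^{-\beta/(\beta+1)}$ for
$\beta<1$, $n^{-1/2}$ for $1\le\beta<3$, $(\ln n/n)^{1/2}$ for $\beta=3$, and
$n^{-(\beta+1)/(3\beta-1)}$ for $\beta>3$. No kernel estimator with a
non-random kernel achieves a gain of this order.
\end{abstract}

\section{Introduction}

Density estimation under mean integrated square error is one of the few
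nonparametric problems whose minimax risk is known together with its constant.
Write $\widehat f(\omega)=\int e^{i\omega x}f(x)dx$, let $\|\cdot\|$ be the
norm of $L_2(\mathbb R)$, and for $\beta,L>0$ consider
\[
\mathcal S_\beta(L)=\Bigl\{\mbox{densities }f\in L_2\ \Big|\
Q(f):=\frac1{2\pi}\int|\omega|^{2\beta}|\widehat f(\omega)|^2d\omega\le L\Bigr\}.
\tag{1}
\]
The minimax risk
$R_n(\beta,L)=\inf_{\widetilde f_n}\sup_{f\in\mathcal S_\beta(L)}
E_f\|\widetilde f_n-f\|^2$ for $n$ independent observations satisfies
\[
R_n(\beta,L)=\gamma(\beta,L)\,n^{-\frac{2\beta}{2\beta+1}}\bigl(1+o(1)\bigr),
\tag{2}
\]
where
\[
\gamma(\beta,L)=(2\beta+1)\,q^{\frac{2\beta}{2\beta+1}}L^{\frac1{2\beta+1}},
\qquad q=\frac{\beta}{\pi(\beta+1)(2\beta+1)} .
\]
The constant comes from Pinsker \cite{pin}. It was carried over to densities
by Efroimovich and Pinsker \cite{ep}, Golubev \cite{gol} and Schipper
\cite{sch}. The main theorem of Dalelane \cite{dal}, our starting point, is
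the lower bound in (2) for all real $\beta>1/2$; the upper bound is attained
by a kernel estimator. Adaptive and multivariate versions are in Rigollet
\cite{rig} and Rigollet, Tsybakov \cite{rt}. Efromovich \cite[Theorem 5.1]{efr}
obtains the constant adaptively for all $\beta>0$, with the weight
$1+|\omega|^{2\beta}$ in (1).

These results concern the leading term. Second-order minimax theory exists for
other problems, such as a bounded normal mean (Bickel \cite{bic}),
distribution functions (Golubev, Levit \cite{gl}) and Gaussian models over
Sobolev ellipsoids (Allard \cite{all}). To our knowledge, the order of the
$o(1)$ in (2) has not been found for any $\beta$. Put
\[
r_n=\begin{cases}
n^{-\beta/(\beta+1)},&0<\beta<1,\\
n^{-1/2},&1\le\beta<3,\\
(\ln n/n)^{1/2},&\beta=3,\\
n^{-(\beta+1)/(3\beta-1)},&\beta>3.
\end{cases}\tag{3}
\]
Our main result (Theorems 1 and 3) is that for every $\beta>0$ there are
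constants $0<c<C<\infty$ and $n_0$ such that, for all $L>0$ and $n\ge n_0$,
\[
1-Cr_n\ \le\ \frac{n^{\frac{2\beta}{2\beta+1}}R_n(\beta,L)}{\gamma(\beta,L)}
\ \le\ 1-cr_n .\tag{4}
\]
Theorem 4 adds that kernel estimators gain only $o(r_n)$. In particular, the
minimax kernel of \cite{sch,dal} is not minimax to second order. We do not
determine the best constants in (4), and the improved estimator is obtained
from a minimax theorem, not in closed form.

The exponents can be understood as follows. Rescale so that the bandwidth is 1
and estimate $nf$, which makes the risk of order $n$. Suppose a prior spreads
the density over an interval of length $N$ and damps Pinsker's variances at
frequencies below $\omega_0$. The statistician then gains about
\[
\frac nN+\frac{n^2}{N^{1+2\beta}}+n\omega_0^{\beta+1}
+N\int_{\omega_0}^1\omega^{2-\beta}d\omega .
\]
The four terms come from the constraints on mass and smoothness, the
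smoothness spent on the envelope, the damping, and the non-Gaussian nature of
the observations. The smallest value of the sum has order $nr_n$.

For the upper bound we show that no Bayes estimator can be too close to the
kernel estimator. A Bayes estimator is a predictive density, and so obeys the
symmetry imposed by exchangeability (Fortini, Ladelli, Regazzini \cite{flr}).
A conflict between kernel estimators and coherent prediction was already noted
by West \cite{wes}. What we need is a sharp quantitative bound, valid for all
priors on the class.

For the lower bound we keep Pinsker's variances, the flat and widely spread
center function of \cite{sch,dal}, and the integration by parts behind the van
Trees inequality (Gill, Levit \cite{gil}). We perturb the square root of the
density by a Gaussian process, as in the permanental model of McCullagh and
M{\o}ller \cite{mm}, and then move the result exactly onto the boundary of the
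class.

\section{Minimax bounds}

Throughout, $n\ge n_0(\beta)$, and the constants in $\lesssim$, $\asymp$ and
$O(\cdot)$ depend only on $\beta$. Put
\[
k(\omega)=(1-|\omega|^\beta)_+,\qquad a=1-k,\qquad b=\min(\beta,1).
\]
Let $\widehat K=k$, and let $A$ be the Fourier multiplier with symbol $a$.
Then $q=\frac1{2\pi}\int ka=K(0)-\|K\|^2$, $K(0)=(2\beta+1)q$, and
\[
Q(g)=\|Ag\|^2+H(g),\qquad
H(g):=\frac1{2\pi}\int(|\omega|^{2\beta}-1)_+|\widehat g(\omega)|^2d\omega .
\]
The map $f\mapsto tf(t\,\cdot)$ multiplies $Q$ by $t^{2\beta+1}$ and squared
distances by $t$. Hence the ratio in (4) does not depend on $L$. In all proofs
we take $L=q/n$ and estimate $\lambda=nf$, which ranges over
\[
\mathcal L=\Bigl\{\lambda\ge0\ \Big|\ \int\lambda=n,\ Q(\lambda)\le nq\Bigr\}.
\]
Pinsker's bound for this problem is $nK(0)$. The kernel estimator
$u(x)=\sum_{i\le n}K(x-X_i)$ has squared bias $\|A\lambda\|^2$ and integrated
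variance $n\|K\|^2-\|K*\lambda\|^2/n$, so
\[
E_\lambda\|u-\lambda\|^2
=nK(0)-\bigl(nq-Q(\lambda)\bigr)-H(\lambda)-\|K*\lambda\|^2/n .\tag{5}
\]
Both bounds use the quantities $r=r_n$, $\Delta=nr$, $\omega_0=r^{1/(\beta+1)}$,
\[
\sigma^2=\int_{\omega_0}^1\omega^{2-\beta}d\omega,\quad
v=\int_{\omega_0}^1\omega^{-\beta}d\omega,\quad
N=\frac{\Delta}{\sigma^2},\quad \rho=\frac nN=\frac{\sigma^2}r .\tag{6}
\]
From (3) one reads off
\[
\begin{array}{llll}
\beta<1:&\sigma^2\asymp v\asymp1,&N\asymp\Delta=n^{1/(\beta+1)},&\rho\asymp N^\beta;\\
\beta\ge1:&\sigma^2\asymp nr^2,&N\asymp1/r,&\rho\asymp\Delta .
\end{array}\tag{7}
\]
We always have $\sigma^2\gtrsim1+\omega_0^{3-\beta}$. For $\beta\ge1$ we also
have $v\lesssim N$ and $n\lesssim N^{2\beta}$. It follows that for all $\beta$
\[
v^2+\omega_0^{2-2\beta}+\frac1r\lesssim\rho\lesssim\Delta,\qquad
\frac{n^2}{N^{1+2\beta}}+\frac{vn}{N^{2b}}+N\lesssim\Delta,\qquad
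\rho^{3/2}=o(n).\tag{8}
\]

\medskip\noindent
{\sl\textbf{Theorem 1}\quad For every $\beta>0$ there are $c>0$ and $n_0$ such
that for $L>0$ and $n\ge n_0$}
\[
R_n(\beta,L)\le\gamma(\beta,L)\,n^{-\frac{2\beta}{2\beta+1}}(1-cr_n).
\]
\textbf{Proof}\quad The class $\mathcal L$ lies in the ball
$\{\|g\|^2\le n^2/\pi+nq\}$. The estimators with values in this ball form a
convex, weakly compact subset of the space of $L_2(\mathbb R)$-valued functions
on $\mathbb R^n$ that are square integrable for the standard Gaussian measure.
For a finitely supported prior, the average risk is convex and norm continuous
on this set, hence weakly lower semicontinuous. It is affine in the prior.
Under these conditions the minimax theorem of Fan \cite{fan} allows us to
interchange infimum and supremum. It therefore suffices to bound the Bayes
risk of every finitely supported prior on $\mathcal L$.

Fix such a prior, let $E$ refer to the joint law of $\lambda$ and the sample,
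and put
\[
e=E[\lambda\,|\,X_1,\dots,X_n]-u,\qquad D=E\|e\|^2+E\|K*\lambda\|^2/n .
\]
The posterior mean lies in the ball. Its risk is
$E\|u-\lambda\|^2-E\|e\|^2$, which by (5) is at most $nK(0)-D$. The next
lemma, proved in Section 3, finishes the proof.\hfill$\square$

\medskip\noindent
{\sl\textbf{Lemma 1}\quad $D\gtrsim\Delta$, uniformly over all finitely
supported priors on $\mathcal L$.}

\medskip
The lower bound is obtained in three steps:

1) We construct a Gaussian process $\psi$ whose square is nearly least
favorable (Lemma 2).

2) We correct $\psi^2$ so that it has mass $n$ and satisfies the Sobolev
constraint with equality (Theorem 2).

3) We show that under the resulting prior no estimator improves on $u$ by more
than $O(\Delta)$ (Theorem 3).

\medskip
Let $a_0=\max(a,\omega_0^\beta)$ and $s=k/(4a_0)$. Pass one Gaussian white
noise $W$ on $\mathbb R$ through the filters with symbols $\sqrt s$ and
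$\sqrt{4ka_0}$, and call the outputs $Z$ and $Y$. They are jointly stationary,
have smooth paths, and satisfy
\[
EY(x)Z(y)=K(x-y),\quad EY(x)^2=4q+O(r),\quad
\int s\lesssim v,\quad\int\omega^2s\lesssim\sigma^2 .
\]
Let $\chi$ be smooth, with $I_{[-N,N]}\le\chi\le I_{[-N-1,N+1]}$ and with each
derivative bounded uniformly in $n$. Fix a smooth $\phi\not\equiv0$ supported
in $[-1,1]$ and define
\[
m(x)=m_0\,\phi(x/N),\qquad\psi=m+\chi Z,\qquad\zeta=\chi Y,\tag{9}
\]
where $m_0>0$ is chosen so that $E\|\psi\|^2=n$. By (8),
$Nv\lesssim n\sqrt r$. Hence $\|m\|^2=n(1+O(\sqrt r))$ and
$E\psi(x)^2\lesssim\rho$.

By a \emph{polynomial} we mean a random variable in the sum of the Wiener
chaoses of $W$ up to an order independent of $n$. We write $F=\cO(c_n)$ if
$(E|F|^l)^{1/l}\le C_{l,\beta}\,c_n$ for every $l<\infty$. By H\"older's
inequality, such bounds may be multiplied. Let $\nabla$ be the Malliavin
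derivative and put $\partial_xF=\langle\nabla F,\nabla Y(x)\rangle$, so that
$\partial_xZ(y)=K(x-y)$. We use three standard facts \cite{jan,nua}:
hypercontractivity, the chaos expansion of $\nabla$, and integration by parts.
\begin{itemize}
\item[(G1)] A polynomial $F$ is $\cO(E|F|)$.
\item[(G2)] For a polynomial, $\Var F\le E\|\nabla F\|^2\lesssim\Var F$.
\item[(G3)] $E[Y(x)F]=E[\partial_xF]$ if $F$ is a smooth function of finitely
many polynomials whose first derivatives have polynomial growth.
\end{itemize}
The filter of $Y$ is bounded by 2, so
$\int(\partial_xF)^2dx\le4\|\nabla F\|^2$. With (G1) and (G2) this gives, for
every polynomial $F$,
\[
\int\psi(x)^2(\partial_xF)^2dx=\cO(\rho\Var F).\tag{10}
\]
The next two statements are proved in Section 3.

\medskip\noindent
{\sl\textbf{Lemma 2}\quad Each of the following quantities is $\cO(\Delta)$:}
\[
\|A(\psi^2)-\tfrac12\psi Y\|^2,\qquad H(\psi^2),\qquad
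\iint K(x-y)^2\bigl(\psi(y)-\chi(y)\psi(x)\bigr)^2dx\,dy .
\]

\noindent
{\sl\textbf{Theorem 2}\quad There are random variables $\tau$ and
$\vartheta\in[0,1]$, both smooth compactly supported functions of finitely
many polynomials, with the following properties. Put
$\psi_\tau=\psi+\tau\zeta$. On the event $\{\vartheta>0\}$ we have
$\|\psi_\tau\|^2\ge n/2$, the function
$\lambda=n\psi_\tau^2/\|\psi_\tau\|^2$ satisfies $Q(\lambda)=nq$, and
\[
\begin{gathered}
\tau^2=\cO(r),\qquad\int\psi(x)^2(\partial_x\tau)^2dx=\cO(\sigma^2),\\
Q(\lambda-\psi^2)=\cO(\Delta),\qquad\|\lambda\|^2=\cO(n\rho).
\end{gathered}\tag{11}
\]
Moreover,}
\[
1-E\vartheta^2=O(n^{-1}),\qquad
E\int\psi(x)^2(\partial_x\vartheta)^2dx=O(n^{-1}).\tag{12}
\]

\noindent
{\sl\textbf{Theorem 3}\quad For every $\beta>0$ there are $C$ and $n_0$ such
that for $L>0$ and $n\ge n_0$}
\[
R_n(\beta,L)\ge\gamma(\beta,L)\,n^{-\frac{2\beta}{2\beta+1}}(1-Cr_n).
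\]
\textbf{Proof}\quad Give the law of $W$ the weight $\vartheta^2$ and, given
$W$, draw the sample from $\lambda/n$. Let $\bar E$ denote integration with
respect to this joint measure. Its mass is at most 1, and
$\lambda\in\mathcal L$ almost everywhere. So the maximal risk of an estimator
$\widetilde\lambda$, which we may assume finite, is at least
$\bar E\|\widetilde\lambda-\lambda\|^2$.

Put $\ell=\vartheta^2\prod_i(\lambda(X_i)/n)$. For fixed $x$ and fixed sample
values, apply (G3) to $\psi(x)\ell$. Since $\ell$ is a square,
$\partial_x\ell$ vanishes wherever $\ell$ does. We obtain $E[\ell\,T(x)]=0$,
the expectation being over $W$ alone, where
\[
T(x)=\tfrac12\psi(x)\,\partial_x\ell/\ell+\tfrac12K(0)\chi(x)
-\tfrac12\psi(x)Y(x).
\]
We claim that
\[
\bar E\|u-\lambda-T\|^2\lesssim\Delta .\tag{13}
\]
Let $\xi_x(y)=K(x-y)-\psi(x)\,\partial_x\psi_\tau(y)/\psi_\tau(y)$.
Differentiating $\ell$ gives
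\[
\begin{split}
(u-\lambda-T)(x)={}&\Bigl[\sum_i\xi_x(X_i)-\int\xi_x\lambda\Bigr]
-\bigl(A\lambda-\tfrac12\psi Y\bigr)(x)\\
&-\tfrac12K(0)\chi(x)-\psi(x)\,\partial_x\vartheta/\vartheta .
\end{split}
\]
The last three terms contribute $O(\Delta)$ to (13), by Lemma 2, (11), (8) and
(12). Given $W$, the bracket is centered, and its variance is at most
\[
\int\xi_x^2\lambda\le
2\int\bigl(K(x-y)\psi_\tau(y)-\psi(x)\partial_x\psi_\tau(y)\bigr)^2dy .
\]
Let $C_Y$ be the covariance function of $Y$, so that $\|C_Y\|\lesssim1$. The
expression inside the square equals
\[
\begin{split}
&K(x-y)\bigl(\psi(y)-\chi(y)\psi(x)\bigr)\\
&\quad+\tau\bigl(K(x-y)\zeta(y)-\psi(x)\chi(y)C_Y(x-y)\bigr)
-\psi(x)(\partial_x\tau)\zeta(y).
\end{split}
\]
Note that $\|\psi\|^2=\cO(n)$ and $\|\zeta\|^2=\cO(N)$. By Lemma 2 and (11),
the squared $L_2(\mathbb R^2)$-norms of the three summands are $\cO(\Delta)$,
$\cO(rn)$ and $\cO(\sigma^2N)$. As $rn=\sigma^2N=\Delta$, this proves (13).

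In particular $T$ is square integrable. Since $\widetilde\lambda-u$ depends on
the sample only, Fubini's theorem gives
$\bar E\langle\widetilde\lambda-u,T\rangle=0$. Therefore
\begin{align*}
\bar E\|\widetilde\lambda-\lambda\|^2
&=\bar E\|u-\lambda\|^2+2\bar E\langle\widetilde\lambda-u,u-\lambda-T\rangle
+\bar E\|\widetilde\lambda-u\|^2\\
&\ge\bar E\|u-\lambda\|^2-\bar E\|u-\lambda-T\|^2 .
\end{align*}
Finally, $Q(\lambda)=nq$ and $H(\lambda)\le2H(\psi^2)+2Q(\lambda-\psi^2)$. So
(5), Lemma 2, (11) and (12) yield
\[
\bar E\|u-\lambda\|^2\ge nK(0)E\vartheta^2-\bar EH(\lambda)
-\bar E\|\lambda\|^2/n\ge nK(0)-O(\Delta).
\]
Together with (13), this is the assertion.\hfill$\square$

\medskip
Our last theorem shows that kernel estimators miss the gain of Theorem 1, even
if kernel and bandwidth are chosen with knowledge of the density.

\medskip\noindent
{\sl\textbf{Theorem 4}\quad For all $\beta,L>0$ there are densities
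$f_n\in\mathcal S_\beta(L)$ such that}
\[
\inf_{G\in L_2}E_{f_n}\Bigl\|\frac1n\sum_{i=1}^nG(\cdot-X_i)-f_n\Bigr\|^2
\ge\gamma(\beta,L)\,n^{-\frac{2\beta}{2\beta+1}}\bigl(1-o(r_n)\bigr).
\]

\section{Remaining Proofs}

\textbf{Proof} of \textbf{Lemma 1}\quad We may assume $D\le\varepsilon\Delta$,
where $\varepsilon\in(0,1]$ is a constant fixed below. We shall bound one
statistic $I$ from below by a multiple of $\sqrt{n\Delta}$, and from above by
a multiple of $1+\sqrt{nD}$.

Let $M=\sum_{i\le n}\delta_{X_i}$, and let $M'$ and $M''$ be the same sum over
$i\le n-1$ and $i\le n-2$. For a measure or function $\mu$ write
$\mu[g](z)=\int g(x-z)\mu(dx)$. For a random function $U$ of $z$ put
$\EE U=E\int U(z)dz$ and $\|U\|_*^2=\EE U^2$. The definition of $e$ says that
\[
E\bigl[\lambda[h]\,\big|\,X_1,\dots,X_n\bigr]=M[K*h]+e[h].\tag{14}
\]

\emph{Second moments.} Let $\Lambda(\omega)=E|\widehat\lambda(\omega)|^2$. For
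each $\mu\in\{\lambda,M,M',M''\}$ we have $E|\widehat\mu|^2\le n+\Lambda$.
Consequently
\[
E\bigl[\widehat e\,\overline{\widehat M}\bigr]
=\Lambda-kE|\widehat M|^2\ge a(n+\Lambda)-n .
\]
By Cauchy--Schwarz, the left side is at most
$\frac12a(n+\Lambda)+E|\widehat e|^2/(2a)$. Thus for $\omega\ne0$
\[
n+\Lambda\le2n/a+E|\widehat e|^2/a^2 .\tag{15}
\]
Next we show
\[
E\|\lambda\|^2\lesssim n\rho .\tag{16}
\]
For $\beta\ge1$ this follows from
$E\|\lambda\|^2\le2E\|K*\lambda\|^2+2nq\le2nD+2nq$ and (7). For $\beta<1$ use
$\Lambda\le n^2$ on $|\omega|\le1/N$, then (15) on $1/N<|\omega|\le1$, and the
Sobolev constraint on $|\omega|>1$. This gives
$E\|\lambda\|^2\lesssim n^2/N+n+N^{2\beta}\Delta\lesssim n\rho$.

For the same four $\mu$ and $g\in L_1\cap L_2$, Parseval's equality now yields
\[
\|\mu[g]\|_*^2\lesssim n\int\frac{|\widehat g|^2}a
+D\sup\frac{|\widehat g|^2}{a^2},\qquad
\|\mu[g]\|_*^2\lesssim n\|g\|^2+n\rho\sup|\widehat g|^2 .\tag{17}
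\]
When $\mu=\lambda$, the term $n\|g\|^2$ can be dropped.

\emph{Test functions.} Fix a real even $h_1\not\equiv0$ whose Fourier
transform is smooth, with compact support in $\{0<|\omega|<1\}$. Put
\[
h_2=h_1',\qquad g_j=K*h_j,\qquad w=h_1g_2-h_2g_1 .
\]
Then $w$ is an odd Schwartz function. Integration by parts and Parseval's
equality give
\[
\int xw(x)dx=\int h_1(2xg_1'+g_1)\,dx
=-\frac1{2\pi}\int\omega k'(\omega)\widehat h_1(\omega)^2d\omega>0 .
\]
So $|\widehat w(\omega)|\lesssim|\omega|$ everywhere, and
$|\widehat w(\omega)|\asymp|\omega|$ near 0.

Fix a smooth even $\theta$ with $I_{[-1/2,1/2]}\le\theta\le I_{[-1,1]}$, and
define
\[
\widehat\kappa(\omega)=\theta(2\omega)-\theta\Bigl(\frac{\omega}{2\omega_0}\Bigr),
\quad p=\kappa*w,\quad\widehat h=\widehat p/a,\quad g=K*h=h-p .
\]
The function $\widehat\kappa$ is supported in $\omega_0\le|\omega|\le1/2$ and
equals 1 on $2\omega_0\le|\omega|\le1/4$. Hence $p,h,g$ are odd Schwartz
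functions. By scaling, $\|\kappa\|_1+\int(1+|x|)|\kappa'|\lesssim1$. Since $p$
is also the convolution of $\kappa'$ with the Schwartz primitive of $w$, we get
$\|p\|_\infty+\int(1+|x|)|p|\lesssim1$. Furthermore
$|g(x)|\le|x|\,\|g'\|_\infty\lesssim\sigma^2|x|$. Altogether,
\[
\int pg\asymp\int\frac{|\widehat p|^2}a\asymp\sigma^2,\quad
\|pg\|_1\lesssim\sigma^2,\quad
|\widehat g|^2\le|\widehat h|^2\lesssim1+\omega_0^{2-2\beta}\lesssim\rho .
\tag{18}
\]
As $\rho\Delta=n\sigma^2$, (17) gives $\|\mu[p]\|_*^2\lesssim n\sigma^2$.

Let $B\ge1$ be a constant, and set
\[
t=B\sigma\sqrt\rho,\qquad F=\sin(M'[p]/t),\qquad I=\EE\,F\lambda[p].
\]
Until $B$ and $\varepsilon$ are fixed, implied constants do not depend on them.

\emph{Lower bound for $I$.} By $p=h-g$ and (14),
\[
I=\EE\,F\bigl(M[g]-\lambda[g]\bigr)+\EE\,Fe[h].
\]
The second term is
$O(t^{-1}\sqrt{n\sigma^2}\sqrt{\rho D})=O(t^{-1}n\sigma^2\sqrt\varepsilon)$.
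Given $\lambda$, the variables $g(X_i-z)-\lambda[g](z)/n$ are independent and
centered. With $F''=\sin(M''[p]/t)$, the first term therefore equals
\[
(n-1)\,\EE\,(F-F'')\bigl(g(X_{n-1}-z)-\lambda[g]/n\bigr).
\]
We have $|t(F-F'')|\le|p(X_{n-1}-z)|$ and, since $|\cos x-1|\le|x|$,
\[
|t(F-F'')-p(X_{n-1}-z)|\le t^{-1}|p(X_{n-1}-z)|\bigl(|M''[p]|+\|p\|_\infty\bigr).
\]
Integrating out $X_{n-1}$, we arrive at
\[
\begin{split}
tI\ge{}&(n-1)\int pg
-\frac1t\,\EE\,\lambda[|pg|]\bigl(|M''[p]|+\|p\|_\infty\bigr)\\
&-\frac1n\,\EE\,\lambda[|p|]\,\bigl|\lambda[g]\bigr|
-O(n\sigma^2\sqrt\varepsilon).
\end{split}
\]
By Cauchy--Schwarz, (17) and (18), the second term on the right is
\[
O\bigl(t^{-1}(\sigma^2\sqrt{n\rho}\,\sqrt{n\sigma^2}+n\sigma^2)\bigr)
=O(n\sigma^2/B),
\]
and the third is $O(\rho^{3/2})=o(n)$. The first has order $n\sigma^2$. We now
fix $B$ large and $\varepsilon$ small, and conclude that
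\[
I\gtrsim n\sigma^2/t\asymp\sqrt{n\Delta}.\tag{19}
\]

\emph{Upper bound for $I$.} Put $\Phi(\mu)=\kappa*\sin(\mu[p]/t)$ and
$M^i=M-\delta_{X_i}$. Then
\[
I=\EE\,\Phi(M')\lambda[w],\qquad|\Phi(\mu)|\lesssim1,\qquad
|\Phi(M^i)-\Phi(M)|\lesssim1/t .
\]
Draw one more observation $X_{n+1}$ from $\lambda/n$. For fixed $z$ let
$\eta_j(x)=h_j(x-z)-M'[g_j](z)/n$. Exchanging $X_n$ and $X_{n+1}$ shows that
\[
E\,\Phi(M')\bigl(\eta_1(X_n)\eta_2(X_{n+1})-\eta_2(X_n)\eta_1(X_{n+1})\bigr)=0 .
\tag{20}
\]
By (14),
\[
nE[\eta_j(X_{n+1})\,|\,X_1,\dots,X_n]=g_j(X_n-z)+e[h_j](z).
\]
Insert this into (20), multiply by $n^2$ and integrate over $z$. In the terms
without $e$, integrate out $X_n$ given $\lambda$. In the terms with $e$, use
that $e$ is symmetric in $X_1,\dots,X_n$. The result is
\[
I=\frac1n\,\EE\,\Phi(M')\bigl(M'[g_1]\lambda[g_2]-M'[g_2]\lambda[g_1]\bigr)
+\EE\bigl(\Gamma_2\,e[h_1]-\Gamma_1\,e[h_2]\bigr),\tag{21}
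\]
where
\[
\Gamma_j=\sum_{i\le n}\Phi(M^i)\bigl(h_j(X_i-z)-M^i[g_j]/n\bigr).
\]
The functions $h_j,g_j$ are fixed and their Fourier transforms vanish near 0.
So the first bound in (17) gives
$\|\mu[h_j]\|_*^2+\|\mu[g_j]\|_*^2\lesssim n$, and the first term of (21) is
$O(1)$. Also
\[
|\Gamma_j|\lesssim|M[h_j]|+t^{-1}M[|h_j|]+|M[g_j]|+n^{-1}M[|g_j|].
\]
Since $t^2\gtrsim\rho$, the two bounds in (17) yield
$\|\Gamma_j\|_*^2\lesssim n$. Finally $\|e[h_j]\|_*^2\lesssim D$. Hence
$I\lesssim1+\sqrt{nD}$, and comparison with (19) gives
$D\gtrsim\Delta$.\hfill$\square$

\bigskip\noindent
\textbf{Proof} of \textbf{Lemma 2}\quad By (G1) it suffices to bound
expectations. Put $J(g)=\int\min(|\eta|^{2b},1)|\widehat g(\eta)|^2d\eta$. Then
$J(m)\lesssim nN^{-2b}$, while $J(\chi)+J(\chi^2)$ is $O(1)$ for $\beta\ge1$
and $O(N)$ for $\beta<1$. Also $Q(m^2)\lesssim n^2N^{-1-2\beta}$. So by (7)
and (8),
\[
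Q(m^2)+vJ(m)+v^2\bigl(1+J(\chi)+J(\chi^2)\bigr)\lesssim\Delta .\tag{22}
\]
Let $U$ be a stationary process, not necessarily centered, with
$EU(x)U(0)=\int e^{-i\omega x}\nu(d\omega)$. Define $AU$ through the spectral
representation of $U$. For smooth compactly supported $g$, that representation
gives
\[
E|\widehat{gU}(\xi)|^2=\int|\widehat g(\xi-\omega)|^2\nu(d\omega)\tag{23}
\]
and, since $|a(\omega+\eta)-a(\omega)|\lesssim\min(|\eta|^b,1)$,
\[
\begin{split}
E\|A(gU)-gAU\|^2&=\frac1{2\pi}\iint|a(\omega+\eta)-a(\omega)|^2
|\widehat g(\eta)|^2d\eta\,\nu(d\omega)\\
&\lesssim J(g)\,EU(0)^2 .
\end{split}\tag{24}
\]

\emph{First quantity.} The process $Y-4AZ$ has spectral density
$16(a_0-a)^2s\le4\omega_0^\beta I_{[-\omega_0,\omega_0]}$, hence variance
$O(r)$. Thus $E\|\psi(Y-4AZ)\|^2\lesssim nr=\Delta$. Next,
\[
\begin{split}
A(\psi^2)-2\psi AZ={}&A(m^2)+2\bigl[A(mZ)-mAZ\bigr]
+\bigl[A(\chi^2Z^2)-\chi^2A(Z^2)\bigr]\\
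&+2(\chi^2-\chi)Z\,AZ+\chi^2\bigl[A(Z^2)-2Z\,AZ\bigr].
\end{split}
\]
The first three terms have expected squared norm $O(\Delta)$ by (22) and (24).
The fourth is supported on two unit intervals and contributes $O(v)$. The last
bracket is stationary, with mean $-\frac1\pi\int as=O(1)$ and variance
\[
\frac2{(2\pi)^2}\iint\bigl(a(\omega+\eta)-a(\omega)-a(\eta)\bigr)^2
s(\omega)s(\eta)\,d\omega\,d\eta .
\]
By symmetry we may take $|\eta|\le|\omega|\le1$. The squared factor is then
$O(|\eta\omega|^\beta)$ if $\beta\le1$, and $O(\eta^2|\omega|^{2\beta-2})$ if
$\beta>1$. As $s(\omega)\le|\omega|^{-\beta}$, the variance is $O(\sigma^2)$
in both cases. The last term therefore contributes $O(N\sigma^2)=O(\Delta)$.

\emph{Second quantity.} The spectral measures of $Z$ and $Z^2$ are
\[
\nu_1=s(\omega)d\omega/2\pi,\qquad
\nu_2=(EZ(0)^2)^2\delta_0+2\nu_1*\nu_1 .
\]
Put $\bar\nu_j(t)=\nu_j\{|\omega|>1-t\}$. Since $k$ vanishes linearly at
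$\pm1$, we have $\bar\nu_1(t)\lesssim t^2$ for $t\le3/4$. If $t\le1/2$,
$|\eta|\le|\omega|$ and $|\omega+\eta|>1-t$, then
$|\omega|>\max(1/4,1-t-|\eta|)$. So for $t\le1/2$,
\[
\bar\nu_2(t)\lesssim\int(t+|\eta|)^2\nu_1(d\eta)\lesssim vt^2+\sigma^2 .
\]
Using the total masses for larger $t$, we get for all $t\ge0$
\[
\bar\nu_1(t)\lesssim vt^2,\qquad\bar\nu_2(t)\lesssim\sigma^2+v^2t^2 .
\]
Both measures are supported in $[-2,2]$, so (23) implies
\[
EH(gZ^j)\le\int(2+|\eta|)^{2\beta}\,\bar\nu_j(|\eta|)\,|\widehat g(\eta)|^2d\eta .
\]
Hence $EH(mZ)\lesssim vnN^{-2}$ and $EH(\chi^2Z^2)\lesssim N\sigma^2+v^2$.
Together with $H(m^2)\le Q(m^2)$, this gives $EH(\psi^2)\lesssim\Delta$.

\emph{Third quantity.} By Parseval's equality,
\[
\int K(x)^2|e^{i\eta x}-1|^2dx=\frac1{2\pi}\|k(\cdot+\eta)-k\|^2
\lesssim\min(|\eta|^{2b},1).
\]
In particular $\iint K(x-y)^2(g(x)-g(y))^2dx\,dy\lesssim J(g)$. As $\chi m=m$,
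\[
\psi(y)-\chi(y)\psi(x)=\chi(y)\Bigl\{[m(y)-m(x)]+[Z(y)-Z(x)]
+(1-\chi(x))Z(x)\Bigr\}.
\]
The first summand contributes $O(J(m))$, and the second
$O(N\int|\omega|^{2b}s)=O(N\sigma^2)$. The third contributes
$O(vJ(\chi)+v)$, because
\[
\chi(y)(1-\chi(x))\le|\chi(y)-\chi(x)|+\chi(x)(1-\chi(x)).
\]
Now (22) completes the proof.\hfill$\square$

\bigskip\noindent
\textbf{Proof} of \textbf{Theorem 2}\quad For each fixed $j$ we have
$E\psi^{(j)}(x)^2\lesssim\rho$ and $E\zeta^{(j)}(x)^2\lesssim1$. Both functions
vanish outside $[-N-1,N+1]$. Bounding $Q$ by a squared Sobolev norm of integer
order, we get
\[
\begin{gathered}
\|\zeta\|^2+\|\zeta^2\|^2+Q(\zeta^2)=\cO(N),\qquad\|\psi^2\|^2=\cO(n\rho),\\
\|\psi Y\|^2+Q(\psi\zeta)=\cO(n).
\end{gathered}\tag{25}
\]
The squared filter of $Z$ is at most $\omega_0^{-\beta}\le1/r\lesssim\rho$,
and the filter of $Y$ is bounded. So (G2) gives
\[
\Var\|\psi\|^2\lesssim n\rho,\qquad
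\Var\|\psi Y\|^2\lesssim\rho E\|\psi Y^2\|^2+E\|\psi^2Y\|^2\lesssim n\rho .
\]
By the formula for Gaussian fourth moments,
\[
E\|\psi Y\|^2=nEY(0)^2+2K(0)^2\|\chi\|^2=4nq+O(\Delta).
\]
Since $n\rho\lesssim n^2r$, these bounds and Lemma 2 show that
\[
\|\psi\|^2/n=1+\cO(\sqrt r),\qquad Q(\psi^2)/n=q+\cO(\sqrt r).\tag{26}
\]
The equation $Q(\lambda)=nq$ means that $\tau$ is a root of
\[
G(t)=\frac1nQ\bigl((\psi+t\zeta)^2\bigr)-\frac q{n^2}\|\psi+t\zeta\|^4
=\sum_{j=0}^4G_jt^j .
\]
The $G_j$ are polynomials. By (25) and (26), all of them are $\cO(1)$, and
$G_0=\cO(\sqrt r)$. Writing $Q(\cdot,\cdot)$ for the bilinear form,
\[
G_1=\frac4nQ(\psi^2,\psi\zeta)-\frac{4q}{n^2}\|\psi\|^2\langle\psi,\zeta\rangle
=\frac2n\langle\psi Y,A(\psi\zeta)\rangle+\cO(\sqrt r),
\]
where we used Lemma 2 and $N/n\lesssim r$. Both $\psi Y$ and $\psi\zeta$ differ
from $mY$ by a function of squared norm $\cO(Nv)=\cO(n\sqrt r)$. By (24),
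$\|A(mY)-mAY\|^2=\cO(\Delta)$. Hence
\[
G_1=\frac2n\int m^2\,Y\,AY+\cO(r^{1/4}).
\]
The integral has mean $\frac2\pi\|m\|^2\int kaa_0$ and, by (G2), variance
$O(\|m^2\|^2)=O(n\rho)$. Therefore
\[
G_1=c_1+\cO(r^{1/4}),\qquad c_1=\frac4\pi\int ka^2>0 .
\]
Let $\Xi\in\mathbb R^7$ have the coordinates
\[
\frac{G_0}{r^{1/4}},\quad\frac{G_1-c_1}{r^{1/8}},\quad
r^{1/8}G_j\ \ (j=2,3,4),\quad
\frac{\|\psi\|^2-n}{nr^{1/4}},\quad\frac{\|\zeta\|^2}{nr^{1/4}} .
\]
Each is a polynomial of size $\cO(r^{1/8})$. By Markov's inequality,
$P(|\Xi|>1)$ decays faster than any power of $n$. Put
$\vartheta=\vartheta_0(\Xi)$, where $\vartheta_0$ is a fixed smooth function
with values in $[0,1]$, equal to 1 for $|\Xi|\le1$ and to 0 for $|\Xi|\ge2$.
Then (12) follows from (10) and Cauchy--Schwarz, because
$\partial_x\vartheta=0$ when $|\Xi|\le1$.

Suppose $|\Xi|<3$. On the interval $|t|\le7r^{1/4}/c_1$ we have
$G'(t)=c_1+O(r^{1/8})\ge c_1/2$. So $G$ has exactly one root $\tau$ there, and
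$|\tau|\le2|G_0|/c_1$. By the implicit function theorem, $\tau$ is a smooth
function of $\Xi$ and
\[
|\partial_x\tau|\lesssim|\partial_xG_0|+|\tau|\sum_{j=1}^4|\partial_xG_j| .
\]
We extend $\tau$ from $\{|\Xi|\le2\}$ to a smooth compactly supported function
of $\Xi$.

On $\{\vartheta>0\}$ we now have $\tau^2=\cO(r)$, and (10) gives
$\int\psi^2(\partial_x\tau)^2dx=\cO(\rho r)=\cO(\sigma^2)$. The last two
coordinates of $\Xi$ ensure $\|\psi_\tau\|^2\ge n/2$. Thus
$\alpha:=n/\|\psi_\tau\|^2$ is at most 2, and $\alpha=1+\cO(\sqrt r)$ by (25)
and (26). The remaining bounds in (11) follow from (25), (26) and
\[
\lambda-\psi^2=(\alpha-1)\psi^2+\alpha\,(2\tau\psi\zeta+\tau^2\zeta^2).
\tag*{$\square$}
\]

\medskip\noindent
\textbf{Proof} of \textbf{Theorem 4}\quad Put $N_1=N\ln n$,
$\omega_1=\omega_0/\ln n$, $\varepsilon=r/\sqrt{\ln n}$ and
\[
s_1=(1-\varepsilon)\,k/\max(a,\omega_1^\beta).
\]
The function $s_1$ is nonincreasing in $|\omega|$, and
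$\int s_1\lesssim v(\ln n)^\beta$.

Let $\phi_0$ be the average of the Fej\'er density $(1-\cos x)/(\pi x^2)$ and
its shift by $\pi$. Then $\phi_0(x)\gtrsim(1+x^2)^{-1}$, and $\widehat\phi_0$
is supported in $[-1,1]$. Let $\widehat\phi_1$ be smooth, real, even and
supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\widehat\phi_1(\omega-j)^2=1$.
For $j\ge2$ put $c_j=\pm i^j\sqrt{ns_1((j+1)/N_1)}$ and
$c_{-j}=\overline{c_j}$. Define
\[
\lambda(x)=\frac1{N_1}\Bigl(n\phi_0(x/N_1)
+\phi_1(x/N_1)\sum_{|j|\ge2}c_je^{-ijx/N_1}\Bigr).
\]
The trigonometric sum has degree at most $N_1$. By the theorem of Salem and
Zygmund \cite{sz}, the signs can be chosen so that its supremum norm is
$O((\ln N_1\sum|c_j|^2)^{1/2})$. This is
$O(\sqrt{nNv}\,(\ln n)^{1+\beta/2})=o(n)$. Since $|\phi_1|\lesssim\phi_0$, we
get $\lambda\ge0$. Also $\int\lambda=\widehat\lambda(0)=n$.

For $|\omega|\ge1/N_1$ we have
$\widehat\lambda(\omega)=\sum_jc_j\widehat\phi_1(N_1\omega-j)$. At most two
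consecutive terms are nonzero, one of them real and the other imaginary. So
$\Lambda=|\widehat\lambda|^2$ satisfies
\[
\Lambda(\omega)\le ns_1(\omega)\ \ (|\omega|\ge1/N_1),\qquad
\Lambda(\omega)\ge ns_1(|\omega|+2/N_1)\ \ (|\omega|\ge2/N_1).
\]
By (8), $n^2N_1^{-1-2\beta}=o(n\varepsilon)$. Hence
\[
Q(\lambda)\le n^2N_1^{-1-2\beta}+(1-\varepsilon)nq\le nq,
\]
and $\lambda\in\mathcal L$. Moreover
$\|\lambda\|^2/n\lesssim n/N_1+\int s_1=o(\Delta)$.

As in Watson and Leadbetter \cite{wl}, we minimize the risk of
$\sum_iG(\cdot-X_i)$ at each frequency separately:
\[
\frac1{2\pi}\int\Bigl(|1-\widehat G|^2\Lambda
+|\widehat G|^2\bigl(n-\tfrac\Lambda n\bigr)\Bigr)
\ge\frac1{2\pi}\int\frac{n\Lambda}{n+\Lambda}-\frac{\|\lambda\|^2}n .
\]
Use the lower bound on $\Lambda$ together with
\[
\frac{s_1}{1+s_1}\ge(1-\varepsilon)k-\omega_1^\beta I_{[-\omega_1,\omega_1]} .
\]
The risk is then at least
\[
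nK(0)-O\bigl(n\varepsilon+n\omega_1^{\beta+1}+n/N_1\bigr)-o(\Delta)
=nK(0)-o(\Delta).
\]
Rescaling $\lambda/n$ to the given $L$ yields $f_n$.\hfill$\square$

\end{document}
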